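\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,framed}
\usepackage{algorithm,algpseudocode}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\W}{\mathcal{W}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\tilde{O}}
\newcommand{\Lo}{\underline{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Variance Reduction at the Optimum:\\ The Local Complexity of Convex Finite Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive importance sampling rests on the hope that a solver should only pay for
the variance that remains near the solution. Its guarantees, however, depend
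polynomially on Lipschitz or smoothness constants far from the solution. We show
that this dependence can be removed for arbitrary convex losses. Consider an average
of $n$ such losses on a domain of diameter $D$. Suppose that in a ball of radius $r$
around a minimizer, the losses are on average within $\eps$ of being affine. We give
an adaptive sampling method that finds an $\eps$-optimal point using
$\tO\big((D/r)^2+n(D/r)^{2/3}\big)$ single-loss subgradient queries. It does not
know $r$, and the global Lipschitz constant $G$ enters only through a logarithm.
More precisely, we determine the dimension-free randomized complexity as a function
of $n$, $D/r$ and $GD/\eps$, up to logarithmic factors. This extends Shor's
classical guarantee for normalized subgradient descent to finite sums. As a
consequence, $n$ convex constraints with a common ball of radius $r$ can be solved
to high accuracy within the same number of queries.
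\end{abstract}

\section{Introduction}

Training a model on $n$ datapoints commonly means solving the empirical risk
minimization (ERM) problem
\begin{equation}\label{eq:erm}
L_*:=\min_{w\in\W}L(w),\qquad L(w):=\frac1n\sum_{i=1}^n\ell_i(w).
\end{equation}
Here the losses $\ell_i$ are convex, and $\W\subset\R^d$ is a compact convex set of
diameter at most $D$. For large $n$, solvers look at one loss at a time, and their
speed depends on which losses they choose.

Importance sampling makes this choice non-uniformly, classically from known bounds
on the individual losses \citep{needell,zhaozhang}. Following \citet{namkoong} and
\citet{salehi}, \citet{bkl} instead learn the sampling distribution during the run.
For gradients bounded by $G$, they obtain regret $\tO(G^2n^{1/3}T^{2/3})$ against the
cumulative variance of the best fixed distribution. Later work treats moving
comparators \citep{elhanchi} and combines learned sampling with control variates for
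smooth losses \citep{zhaolyu}.

\citet[Section~2.1]{bkl} justify their benchmark by observing that the iterates
converge, so that only the limiting losses should matter. Yet the resulting
guarantee is not of this kind. It involves the gradients along the whole trajectory,
and it is polynomial in $G$. A single loss that is steep far from the solution can
make it vacuous. We therefore ask whether \emph{the cost of ERM can be bounded
through the behavior of the losses at the solution alone}, and what that cost is.

For one function, the answer is classical. After $T$ steps, the best iterate of
normalized subgradient descent has error at most the growth of the function in a
ball of radius $D/\sqrt T$ around the minimizer \citep{shor,grimmer}. Applied to
\eqref{eq:erm}, this takes $n(D/r)^2$ queries to reach radius $r$, and the
stochastic version of \citet{grimmer} needs a global moment bound. For finite sums,
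the closest results concern linear predictors. \citet[Section~5]{sdca} refine the
rate of dual coordinate ascent using the margins at the optimum, and
\citet{vainsencher} sample according to local smoothness. Both also assume global
regularity. The subgradient variation of \citet{dg} is measured on small balls, but
uniformly over the domain. Finally, pass counts with exponent $2/3$ are known for
the maximum of Lipschitz losses \citep{ball,asi} and for sums of
$(L_0,L_1)$-smooth losses \citep{everest}. Those methods use a global assumption to
keep the sampling weights stable on every small ball.

We answer the question for all convex losses. Section~\ref{sec:def} defines a
modulus $\omega(r)$, which is at most the average deviation of the losses from
linearity within distance $r$ of a minimizer. For any $r\le D$ with
$\omega(r)\le\eps$, let
\begin{equation}\label{eq:rate}
\TT:=n+\frac{D^2}{r^2}+\min\left\{n\Big(\frac Dr\Big)^{2/3},\;
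D\sqrt{\frac{nG}{\eps r}}\right\}.
\end{equation}
Our contributions are
\begin{itemize}
\item an efficient algorithm that reaches accuracy $\eps$ with
$O\big(\TT\log n\,\log(2+GD/\eps)\big)$ expected queries, without knowing $r$
(Theorem~\ref{thm:main}),
\item a lower bound of $\Omega(\TT)$ for all randomized algorithms
(Theorem~\ref{thm:lower}), and a proof that $G$ cannot be eliminated altogether
(Proposition~\ref{prop:G}),
\item consequences for convex feasibility and for the hinge loss.
\end{itemize}

The main technical idea is to change what the sampler observes. Gradient norms may
be enormous and may vary abruptly. We use instead the \emph{distance} by which a
loss would displace the iterate. Large displacements can be turned into progress,
so they are rare, and the sampler faces an online problem with a small range. No
momentum is needed. Several ingredients are borrowed: mixing a learned distribution
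with the uniform one, as in \citet{bkl}; reweighting the constraints that resist a
candidate solution \citep{clarkson}; spending a large importance weight gradually
or implicitly \citep{karampatziakis,asiduchi}; counting steps by a margin
\citep{novikoff}; passes at random times \citep{loopless}; and stored lower models
as control variates \citep{sdca,miso}.

Section~\ref{sec:def} sets up the problem and interprets the modulus.
Section~\ref{sec:relaxed} solves a relaxed problem in which each loss is evaluated
at its own point, and Section~\ref{sec:general} builds the ERM solver from it.
Lower bounds follow in Section~\ref{sec:lower} and examples in
Section~\ref{sec:examples}. Every sketched proof is given in full in the appendix.

\section{Motivation and Problem Definition}\label{sec:def}

Let $n\ge2$, let each $\ell_i:\R^d\to\R$ be convex, and let $w_*$ solve
\eqref{eq:erm}. Norms are Euclidean. The solver interacts with the data as in
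Figure~\ref{fig:protocol}. We write $\nabla\ell_i(w)$ for a fixed choice of
subgradient, and $G>0$ for a bound on $\|\nabla\ell_i(w)\|$ over $i\in[n]$ and
$w\in\W$. Such a bound always exists, but it may be huge. Every query is counted,
including those that only serve to learn the sampling distribution.

\begin{figure}[h]
\begin{framed}
\centerline{\textbf{Query Protocol for ERM}}
\noindent\textbf{Input}: domain $\W$, number of losses $n$, accuracy $\eps>0$\\
\textbf{repeat}\\
\hspace*{1em}The solver picks $i\in[n]$ and $w\in\W$, using past answers and
randomness.\\
\hspace*{1em}It receives $\ell_i(w)$ and $\nabla\ell_i(w)$.\\
\textbf{until} the solver outputs $\hat w\in\W$, aiming for $L(\hat w)-L_*\le\eps$.
\end{framed}
\caption{Access to the losses. The cost is the number of queries.}
\label{fig:protocol}
\end{figure}

To measure local difficulty, we perturb the argument of each loss symmetrically,
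in the direction that is worst for that loss:
\begin{equation}\label{eq:omega}
L_r(u):=\frac1n\sum_{i=1}^n\max_{\|\delta\|\le r}
\frac{\ell_i(u+\delta)+\ell_i(u-\delta)}2,
\qquad
\omega(r):=\min_{u\in\W}L_r(u)-L_*.
\end{equation}
By convexity, $\omega(r)\ge0$. Taking $u=w_*$ bounds $\omega(r)$ by an average of
second differences at the minimizer, whatever the losses do outside the ball of
radius $r$ around it.

\subsection{What Does the Modulus Measure?}

Let $o_i(r)$ be the diameter of the set of all subgradients of $\ell_i$ at points
within distance $r$ of $w_*$. This is the size of the noise that the $i$th gradient
retains near the solution after a control variate is subtracted.

\begin{lemma}\label{lem:modulus}
For all $r>0$ and $\theta\in[0,1]$, we have $\omega(\theta r)\le\theta\,\omega(r)$.
Moreover,
\[
\omega(r)\le\frac r2\sqrt{V(r)},\qquad\text{where}\quad
V(r):=\inf_{p}\frac1{n^2}\sum_{i=1}^n\frac{o_i^2(r)}{p(i)}
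=\Big(\frac1n\sum_{i=1}^no_i(r)\Big)^2,
\]
and $p$ ranges over the positive probability vectors.
\end{lemma}

The quantity $V(r)$ is the optimal value of the variance cost of \citet{bkl},
evaluated on the noise at the solution. If $\omega(r)=\eps$, the lemma gives
$D^2/r^2\le V(r)D^2/\eps^2$. This is the usual complexity of stochastic gradient
descent (SGD), as if it had the best sampling distribution and control variates
and met only the noise near $w_*$. The other terms of \eqref{eq:rate} are the price
of achieving this from an arbitrary starting point. By comparison, the regret bound
of \citet{bkl}, used with AdaGrad as in their Appendix~A, contributes an error term
of order $GDn^{1/6}T^{-2/3}$ even if the best fixed distribution has no variance.

For instance, suppose that $\ell_i$ is $G_i$-Lipschitz within distance $r_0\le D$
of $w_*$. Then $r=\min\{r_0,\eps/\bar G\}$ is admissible, where $\bar G$ is the
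mean of the $G_i$. If the losses are smooth there with mean constant $\bar\Lambda$,
then $r=\min\{r_0,\sqrt{\eps/\bar\Lambda}\}$ is admissible. Different losses may
also be of different types.

\section{The Relaxed Setting}\label{sec:relaxed}

In this section and the next, we rescale so that $D=1$ and fix $w_0\in\W$. We
first consider a simpler task. The functions are non-negative, constant factors in
their values do not matter, and each may be evaluated at its own point, provided
that these points are close together.

The input consists of a known affine function $h_0$ that is non-negative on $\W$,
and oracles for convex functions $h_1,\dots,h_n:\R^d\to[0,\infty)$. The subgradients
returned on $\W$ have norm at most $M/n$, where $M=\infty$ is allowed. Given an
integer $T\ge64n\ln(8n)$, we set
\begin{equation}\label{eq:params}
K:=\frac Tn,\qquad
\Delta:=\min\Big\{\sqrt{\frac{32}K},\ \frac{2M}T\Big\},\qquad
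\rho:=\max\Big\{\frac{20}{\sqrt T},\ \frac{12\Delta\ln n}K\Big\}.
\end{equation}
A \emph{cut} of $h_i$ is a tangent $z\mapsto h_i(x)+\ip{\nabla h_i(x)}{z-x}$
obtained from a query at some $x\in\W$. We accept either of two outputs.
\begin{itemize}
\item A \emph{cluster} consists of points $y_0,\dots,y_n\in\W$ with
\[
\max_i\|y_i-y_0\|\le\rho/2\qquad\text{and}\qquad\sum_{i=0}^nh_i(y_i)\le16.
\]
\item A \emph{certificate} consists of cuts $a_j$ of functions $h_{i_j}$ and weights
$\tau_j\ge0$. The total weight on each index $i\in[n]$ must be at most $1$, and
\[
h_0+\sum_j\tau_ja_j+\beta\ge\frac1{16}\ \text{ on }\W,
\qquad\text{where }\beta:=\rho\sum_j\tau_j\|\nabla a_j\|.
\]
\end{itemize}
Write $h^{[s]}(u):=\max_{\|\delta\|\le s}h(u+\delta)$. A cut $a$ of $h$ satisfies
$a(u)+s\|\nabla a\|\le h^{[s]}(u)$. Since the $h_i$ are non-negative, any
certificate implies
\begin{equation}\label{eq:cert}
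\frac1{16}+(\lambda-1)\beta\le h_0(u)+\sum_{i=1}^nh_i^{[\lambda\rho]}(u)
\qquad\text{for all }u\in\W,\ \lambda\ge1.
\end{equation}
Thus it shows that no point has a small value after perturbation.

\begin{theorem}\label{thm:relaxed}
For every input, Algorithm~\ref{alg:relaxed} returns a cluster or a certificate
after at most $6T$ queries in expectation.
\end{theorem}

The algorithm follows the regularized leader. It maintains a \emph{model}
\[
\Psi(z)=\tfrac12\|z-w_0\|^2+\tau_0h_0(z)
+\sum_j\tau_j\big(a_j(z)+\rho\|\nabla a_j\|\big),
\]
with minimum $m(\Psi)$ and minimizer $v(\Psi)$ over $\W$. We add weight $s$ for the
function $h_i$ in portions, each of which moves the minimizer by at most $\rho$.

\begin{framed}
\noindent$\textsc{Push}(\Psi,i,s)$: While $s>0$ and $m(\Psi)<1$, query $h_i$ at
$v(\Psi)$ to get a cut $a$, and set
\[
\tau\gets\min\{s,\rho/\|\nabla a\|\},\qquad
\Psi\gets\Psi+\tau(a+\rho\|\nabla a\|),\qquad s\gets s-\tau,
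\]
where $\rho/0=\infty$. Return $\Psi$ and the $\tau$-weighted average $y$ of the
query points.
\end{framed}

\begin{algorithm}[t]
\caption{Displacement Sampling}\label{alg:relaxed}
\begin{algorithmic}[1]
\State $\Psi\gets\frac12\|\cdot-w_0\|^2$, and $S(i)\gets0$ for all $i\in[n]$.
\For{$t=1$ \textbf{to} $T$}
\State $\Psi\gets\Psi+h_0/T$ and $v_t\gets v(\Psi)$. Leave the loop if
$m(\Psi)\ge1$.\label{ln:h0}
\State $\pi_t(i)\propto2^{S(i)/\Delta}$,\quad
$p_t(i)\gets\frac12\pi_t(i)+\frac1{2n}$,\quad $s_{t,i}\gets1/(Tp_t(i))$.
\State With probability $1/n$, independently, declare this round an \emph{audit}.
\If{the round is not an audit}
\State Draw $I_t\sim p_t$ and update $\Psi$ by $\textsc{Push}(\Psi,I_t,s_{t,I_t})$.
\Else
\State For each $i$, run $\textsc{Push}(\Psi,i,s_{t,i})$ on its own copy of $\Psi$,
obtaining $y_{t,i}$.
\If{some model $\Psi'$ met in these runs has $m(\Psi')\ge1$}
\State $\Psi\gets\Psi'$.
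\ElsIf{some model $\Psi'$ met in these runs has $\|v(\Psi')-v_t\|>\Delta$}
\State \emph{Reject} the audit: $\Psi\gets(\Psi+\Psi')/2$.
\Else
\State \emph{Accept} the audit: $S(i)\gets S(i)+\|y_{t,i}-v_t\|$ for all $i$.
\EndIf
\EndIf
\State Leave the loop if $m(\Psi)\ge1$.
\EndFor
\If{$m(\Psi)\ge1$ and no index has total weight above $8$ in $\Psi$}
\State \Return the cuts of $\Psi$, with their weights divided by $8$.
\EndIf
\State Let $y_0$ and $y_i$ be the averages of $v_t$ and $y_{t,i}$ over the accepted
audits, if any.
\State \Return these points if they form a cluster. Otherwise start afresh.
\end{algorithmic}
\end{algorithm}

The analysis charges everything to the growth of $m(\Psi)$, which starts at $0$
and ends the loop when it reaches $1$. The first lemma charges the queries, the
function value and the displacement of a push.

\begin{lemma}\label{lem:push}
Suppose that $m(\Psi)<1$ and $s>0$. Then $\textsc{Push}(\Psi,i,s)$ terminates, and
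$m$ never decreases during its run. Let $(\Psi',y)$ be its output, and let
$\gamma:=\min\{m(\Psi'),1\}-m(\Psi)$. The push makes at most $1+2\gamma/\rho^2$
queries, and all minimizers it meets are within $sM/n$ of $v(\Psi)$. If
$m(\Psi')<1$, then
\[
s\,h_i(y)\le\gamma\qquad\text{and}\qquad\|y-v(\Psi)\|\le2\gamma/\rho.
\]
\end{lemma}

The second lemma turns one large displacement into progress.

\begin{lemma}\label{lem:mid}
If $m(\Psi')\ge m(\Psi)$, then
$m\big(\frac{\Psi+\Psi'}2\big)\ge m(\Psi)+\frac18\|v(\Psi')-v(\Psi)\|^2$.
\end{lemma}

\begin{proof}[Proof sketch of Theorem~\ref{thm:relaxed}]
Each index receives constant total weight with good probability, so reaching
$m(\Psi)\ge1$ yields a certificate. Otherwise a typical round gains $O(1/T)$. By
Lemma~\ref{lem:push}, the values at a typical audit then sum to $O(1)$, and the
displacements have mean $O(1/(T\rho))$ under $p_t$. By Lemma~\ref{lem:mid}, most of
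the roughly $K$ audits are accepted. On these, the sampler sees non-negative payoffs
of size at most $\Delta$. Multiplicative weights therefore bound the average
displacement of \emph{every} index by $O\big(1/(T\rho)+\Delta\ln n/K\big)$. Since
$\Delta=O(K^{-1/2})$, the last term is $O(K^{-3/2}\ln n)$. This is the source of
the exponent $2/3$. The full proof is in Appendix~\ref{app:relaxed}.
\end{proof}

\section{The General Setting}\label{sec:general}

Two obstacles separate Theorem~\ref{thm:relaxed} from ERM. It is accurate only up
to a constant factor, and a steep loss may be small at $y_i$ but huge at $y_0$.
Algorithm~\ref{alg:main} deals with them in two stages.

For each loss we store an affine function $b_i\le\ell_i$ that is a convex
combination of cuts of $\ell_i$. These functions act as control variates. They
define a lower bound $\Lo\le L_*$ and residuals $e_i$:
\begin{equation}\label{eq:resid}
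\Lo:=\min_{\W}\frac1n\sum_{i=1}^nb_i,\qquad
e_0:=\frac1n\sum_{i=1}^nb_i-\Lo,\qquad
e_i:=\frac{\ell_i-b_i}n\quad(i\in[n]).
\end{equation}
We recompute these whenever the $b_i$ change. Note that $L-\Lo=\sum_{i=0}^ne_i$,
that $e_0\ge0$ on $\W$, and that $e_1,\dots,e_n\ge0$ everywhere. The modulus enters
the analysis only through the following inequality.

\begin{lemma}\label{lem:resid}
For all $u\in\W$ and $R>0$, we have
$e_0(u)+\sum_{i=1}^ne_i^{[R]}(u)\le2\,(L_R(u)-\Lo)$.
\end{lemma}
\begin{proof}
For $i\in[n]$, non-negativity gives
\[
e_i(u+\delta)\le e_i(u+\delta)+e_i(u-\delta)
=\frac2n\Big(\frac{\ell_i(u+\delta)+\ell_i(u-\delta)}2-b_i(u)\Big).
\]
Maximizing over $\delta$ and summing gives
$\sum_{i\ge1}e_i^{[R]}(u)\le2(L_R(u)-\Lo-e_0(u))$. Now use $e_0(u)\ge0$.
\end{proof}

\begin{algorithm}[t]
\caption{Local Variance Reduction}\label{alg:main}
\begin{algorithmic}[1]
\State $\eps_0\gets2^{-11}\eps$,\quad $\sigma\gets65\eps_0$,\quad
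$M\gets128G/\eps_0$,\quad $T\gets\lceil64n\ln(8n)\rceil$.
\State Let $b_i$ be the cut of $\ell_i$ at $w_0$, and let
$H\gets L(w_0)-\Lo$.\label{ln:start}
\While{$H>\eps_0$}\Comment{Stage I}
\For{$2^{10}$ repetitions}
\State Run Algorithm~\ref{alg:relaxed} on $h_i=64e_i/H$, $i=0,\dots,n$.
\State If it returns a certificate, set
$b_i\gets b_i+\frac{nH}{64}\sum_{j:i_j=i}\tau_ja_j$ for all $i\in[n]$.
\EndFor
\State $H\gets H/2$.
\EndWhile
\State $\theta\gets1$, and $y_i\gets w_0$ for $i=0,\dots,n$.
\Repeat\Comment{Stage II}
\State Run Algorithm~\ref{alg:relaxed} on $h_0=e_0/\sigma$ and, for $i\in[n]$,
\Statex\hspace{5em}$h_i(z)=\frac1{\theta\sigma}
\big[e_i\big((1-\theta)y_0+\theta z\big)-(1-\theta)e_i(y_i)\big]_+$.
\State If it returns a certificate, double $T$ and go to line~\ref{ln:start}.
\State Otherwise, let $z_0,\dots,z_n$ be the cluster.
\State Set $y_i\gets(1-\theta)y_0+\theta z_i$ for all $i\ge0$ simultaneously, then
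$\theta\gets\theta/2$.
\Until{$L(y_0)-\Lo\le\eps$}
\State \Return $\hat w=y_0$.
\end{algorithmic}
\end{algorithm}

In Stage~I, $\frac{nH}{64}a_j$ equals a cut of $\ell_{i_j}$ minus $b_{i_j}$. The
weights on each index sum to at most $1$, so every $b_i$ remains a convex
combination of cuts. Consequently, for $i\in[n]$, the subgradients we obtain for
$e_i$ have norm at most $2G/n$. In both stages, then, $h_i$ has subgradients bounded
by $M/n$, and a query to $h_i$ costs one query to $\ell_i$ at a point of $\W$.

We call $T$ \emph{sufficient} if $\omega(2^{13}\rho)\le\eps_0$, with $\rho$ as in
\eqref{eq:params}. Stage~I makes the residuals small enough that a constant factor
is harmless.

\begin{lemma}\label{lem:stage1}
Stage~I makes $O(\log(2+G/\eps))$ calls to Algorithm~\ref{alg:relaxed}. If $T$ is
sufficient, it ends with $L_*-\Lo\le\eps_0$.
\end{lemma}
\begin{proof}[Proof sketch]
We maintain $L_*-\Lo\le H$. By \eqref{eq:cert} and Lemma~\ref{lem:resid}, every
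certificate has small $\beta$, so it raises $\Lo$ by a fixed fraction of $H$. A
cluster shows that the gap is already at most $H/2$. To see this, we evaluate on
the cluster the tangents at $w_*$, whose slopes are close to those of the $b_i$.
\end{proof}

Stage~II shrinks the cluster geometrically while keeping its value at most
$16\sigma$.

\begin{lemma}\label{lem:stage2}
Stage~II makes $O(\log(2+G/\eps))$ calls to Algorithm~\ref{alg:relaxed}. If $T$ is
sufficient, none of them returns a certificate.
\end{lemma}
\begin{proof}[Proof sketch]
We maintain $\|y_i-y_0\|\le\theta\rho$. Convexity then gives
$h_i\le e_i^{[\rho]}/\sigma$ however small $\theta$ is, so \eqref{eq:cert} rules out
a certificate. Each cluster halves $\theta$, and logarithmically many halvings
overcome the slope $G$.
\end{proof}

Both lemmas are proved in Appendix~\ref{app:general}. They give our main result.

\begin{theorem}\label{thm:main}
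For any convex losses and any $\eps>0$, Algorithm~\ref{alg:main} terminates almost
surely, and its output satisfies $L(\hat w)-L_*\le\eps$. For every $r\in(0,D]$ with
$\omega(r)\le\eps$, its expected number of queries is
\[
O\left(\left[n+\frac{D^2}{r^2}+\min\left\{n\Big(\frac Dr\Big)^{2/3},\;
D\sqrt{\frac{nG}{\eps r}}\right\}\right]\log n\,
\log\Big(2+\frac{GD}\eps\Big)\right).
\]
If $G$ is unknown, one may set $M=\infty$. The bound then holds with the minimum
replaced by its first term.
\end{theorem}
\begin{proof}
The stopping rule and $\Lo\le L_*$ give the accuracy. By Lemma~\ref{lem:modulus},
$T$ is sufficient as soon as $\rho\le2^{-24}r$. From \eqref{eq:params},
\[
\rho\le\frac{20}{\sqrt T}
+12\ln n\cdot\min\Big\{\sqrt{32}\,\Big(\frac nT\Big)^{3/2},\ \frac{2Mn}{T^2}\Big\}.
\]
Since $M=O(G/\eps)$, every $T\ge C\,\TT\ln n$ is sufficient, for an absolute
constant $C$. For $M=\infty$ we use the first term of each minimum. By
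Lemma~\ref{lem:stage2}, the algorithm never doubles a sufficient $T$.

For each value of $T$ there are $O(\log(2+G/\eps))$ calls. Conditionally on the
past, each costs at most $6T$ expected queries by Theorem~\ref{thm:relaxed}.
Evaluating $e_i(y_i)$ and $L(y_0)$ adds $O(n)$ queries per call. Summing over the
doubling sequence completes the proof.
\end{proof}

Only weighted sums of cuts have to be stored, so the memory is $O(nd)$. Each query
comes with $O(d+\log n)$ amortized arithmetic operations and $O(1)$ projections onto
$\W$. Each update of $\Lo$ takes one linear minimization over $\W$.

\section{Lower Bounds}\label{sec:lower}

We now show that every term of \eqref{eq:rate} is needed. Two ranges can be set
aside. If $n>(GD/8\eps)^2$, plain SGD already finishes within $O(1)$ passes. There
is also no need to consider $r<\eps/G$. Indeed, replacing each loss by the supremum
of its cuts changes no answer on $\W$, and it ensures $\omega(r)\le Gr$. In
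particular, the cost of Algorithm~\ref{alg:main} is always
$\tO(n+G^2D^2/\eps^2)$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let
$\eps/G\le r\le D/10$ and $2\le n\le(GD/8\eps)^2$, and let $\W$ be a ball of
diameter $D$ in a sufficiently high dimension. For every randomized algorithm that
makes at most $c\,\TT$ queries, there are convex $G$-Lipschitz losses with
$\omega(r)=0$ on which $L(\hat w)-L_*>\eps$ with probability at least $2/3$.
\end{theorem}

\begin{proof}[Proof sketch]
The terms $n$ and $D^2/r^2$ come from linear losses and from the construction of
\citet{ny}. For the last term we use chains with flat regions \citep{ws}, and hide
each link in a random loss, as \citet{ball} and \citet{everest} do. A link is
invisible until its predecessor has been found, so each link requires a new search.
One chain of length $(D/r)^{2/3}$ fits in the domain. For smaller $G$ we need
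several shorter chains, which gives the other branch of the minimum. The full proof
is in Appendix~\ref{app:lower}.
\end{proof}

In these instances every loss is affine within distance $r$ of $w_*$. The bound
therefore persists even if the solver is told each loss's contribution to the local
modulus. The next result shows that $G$ cannot be dropped entirely from
Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:G}
Let $n\ge2$, $\eps>0$ and $0<r\le D/10$. If the Lipschitz constant is unrestricted,
the conclusion of Theorem~\ref{thm:lower} holds with $\TT$ replaced by
$n\min\{n,D^2/r^2\}$.
\end{proposition}

\section{Examples}\label{sec:examples}

\subsection{Convex Feasibility}

Suppose that $n$ convex constraints $\phi_i(w)\le0$ all hold on some ball of radius
$r\le D$ centered in $\W$, and that their subgradients on $\W$ are bounded by $G$.
With $\ell_i=n[\phi_i]_+$ we have $L_*=0$ and $\omega(r)=0$.
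Theorem~\ref{thm:main} finds a point with $\max_i\phi_i\le\eps$ using
\[
O\Big(\big[(D/r)^2+n(D/r)^{2/3}\big]\log n\,\log(2+nGD/\eps)\Big)
\]
expected queries. The perceptron argument gives $O(nD^2/r^2)$, because finding each
violated constraint may take a full pass. Minimizing $\max_i\phi_i$ by the method of
\citet{asi} takes $\tO((GD/\eps)^2+n(GD/\eps)^{2/3})$ queries. Our bound replaces
$GD/\eps$ by the purely geometric ratio $D/r$. The accuracy and the scaling of the
constraints appear only in the logarithm.

\subsection{The Hinge Loss}

Locality also helps when all losses have the same known Lipschitz constant. Let
$\ell_i(w)=[1-\ip{x_i}w]_+$ with $\|x_i\|\le1$, and let $D=\Theta(1)$. Write
$\nu(r)$ for the fraction of points with $|1-\ip{x_i}{w_*}|\le r$.
Lemma~\ref{lem:modulus} gives $\omega(r)\le r\nu(r)/2$. Suppose that $\nu(r)=O(r)$
at the single scale $r=\sqrt\eps$. Then the cost is
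\[
\tO\big(n+\eps^{-1}+\sqrt n\,\eps^{-3/4}\big).
\]
At $\eps=1/n$ this is $\tO(n^{5/4})$. The standard guarantee of SGD is $O(n^2)$, and
that of accelerated variance reduction with smoothing is $\tO(n^{3/2})$ \citep{ws}.
Under the same margin condition and with regularization of order $\eps$, the
refined bound of \citet{sdca} gives $\tO(n^{3/2})$ for the dual objective.

\section{Conclusion and Future Work}

With adaptive sampling, convex ERM can be solved at a cost set by a small ball
around the solution, and the steepness of the losses elsewhere contributes only a
logarithm. The rate \eqref{eq:rate} is optimal in high dimension, up to the factor
$\log n\,\log(2+GD/\eps)$.

Removing this factor is open, and it matters when $G$ is exponentially large. Our
constants are far from practical, and we have not tested the method empirically.
Under global smoothness, accelerated methods can be faster than \eqref{eq:rate}.
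It would be interesting to find a complexity measure that interpolates between
their guarantees and the local one.

\appendix

\section{Proof of Lemma~\ref{lem:modulus}}

Let $u$ attain the minimum in \eqref{eq:omega}, and set
$u'=(1-\theta)w_*+\theta u$. Then
$u'\pm\theta\delta=(1-\theta)w_*+\theta(u\pm\delta)$. Convexity gives
$L_{\theta r}(u')\le(1-\theta)L_*+\theta L_r(u)$, which is the first claim.

For $\|\delta\|\le r$ and subgradients $g_\pm$ of $\ell_i$ at $w_*\pm\delta$,
\[
\ell_i(w_*+\delta)+\ell_i(w_*-\delta)-2\ell_i(w_*)
\le\ip{g_+-g_-}\delta\le r\,o_i(r).
\]
Hence $\omega(r)\le\frac r{2n}\sum_io_i(r)$. The formula for $V(r)$ follows from
the Cauchy--Schwarz inequality, with the infimum approached at
$p(i)\propto o_i(r)$.\qed

\section{Proofs for the Relaxed Setting}\label{app:relaxed}

Every model is $\frac12\|z-w_0\|^2$ plus an affine function. Therefore
\begin{equation}\label{eq:sc}
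\Psi(z)\ge m(\Psi)+\tfrac12\|z-v(\Psi)\|^2\qquad\text{for all }z\in\W.
\end{equation}
Also, $v(\Psi)$ is a projection onto $\W$. Adding an affine function with gradient
$g$ to $\Psi$ thus moves $v(\Psi)$ by at most $\|g\|$.

\subsection{Proof of Lemma~\ref{lem:push}}

Consider one step, with query point $x$, subgradient $g$ and weight $\tau$. By
\eqref{eq:sc} and $\tau\|g\|\le\rho$, it increases $m$ by at least
\begin{equation}\label{eq:gain}
\tau h_i(x)+\tau\rho\|g\|
+\min_z\Big\{\tau\ip g{z-x}+\tfrac12\|z-x\|^2\Big\}
\ge\tau h_i(x)+\tfrac12\tau\rho\|g\|\ge0.
\end{equation}
A step that is followed by another has $\tau\|g\|=\rho$. It therefore gains at
least $\rho^2/2$, and it ends with $m<1$. Hence the number $N$ of steps is finite,
and $(N-1)\rho^2/2\le\gamma$. The minimizer travels a total distance of at most
$\sum\tau\|g\|\le sM/n$.

If $m(\Psi')<1$, the weights sum to $s$. Summing \eqref{eq:gain} and applying
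Jensen's inequality gives $sh_i(y)\le\gamma$. Every query point is within
$(N-1)\rho\le2\gamma/\rho$ of $v(\Psi)$, and so is their average $y$.\qed

\subsection{Proof of Lemma~\ref{lem:mid}}

Average \eqref{eq:sc} for $\Psi$ and for $\Psi'$, and use
$\|z-v\|^2+\|z-v'\|^2\ge\frac12\|v-v'\|^2$.\qed

\subsection{Proof of Theorem~\ref{thm:relaxed}}

A cluster is checked before it is returned. When cuts are returned, we have
$\Psi\ge1$ on $\W$, while $\frac12\|z-w_0\|^2\le\frac12$ and $\tau_0\le1$.
Subtracting the regularizer, dividing by $8$ and using $h_0\ge0$ shows that the cuts
form a certificate.

It remains to show that one attempt uses at most $3T$ expected queries and succeeds
with probability at least $1/2$. Attempts are independent, so the theorem then
follows.

\paragraph{Step 1: the total gain.}
Let $\gamma_{t,0}$ be the increase of $\min\{m(\Psi),1\}$ in line~\ref{ln:h0} of
round $t$. For $i\in[n]$, let $\gamma_{t,i}$ be the quantity $\gamma$ of
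Lemma~\ref{lem:push} for $\textsc{Push}(\Psi,i,s_{t,i})$, whether or not that push is
executed. Any of these that refers to a time after the loop has ended is set to
zero. Define
\[
\Gamma_t:=\gamma_{t,0}+\sum_{i=1}^np_t(i)\gamma_{t,i}.
\]
All these quantities are non-negative and are determined by the rounds before $t$.

By Lemmas~\ref{lem:push} and~\ref{lem:mid}, no operation decreases $m$. A round is
not an audit with probability $1-1/n\ge1/2$. The conditional expected increase of
$\min\{m,1\}$ in round $t$ is therefore at least $\Gamma_t/2$. As the total increase
is at most $1$,
\begin{equation}\label{eq:total}
\E\sum_{t=1}^T\Gamma_t\le2,\qquad\text{and hence}\qquad
\E\sum_{t\text{ audit}}\Gamma_t\le\frac2n.
\end{equation}

\paragraph{Step 2: the number of queries.}
By Lemma~\ref{lem:push} and $1/n\le2p_t(i)$, the conditional expected cost of round
$t$ is at most
\[
\sum_{i=1}^n\Big(p_t(i)+\frac1n\Big)\Big(1+\frac{2\gamma_{t,i}}{\rho^2}\Big)
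\le2+\frac{6\Gamma_t}{\rho^2}.
\]
The final check takes $n$ queries. The expected cost of an attempt is thus at most
$2T+12/\rho^2+n\le3T$.

\paragraph{Step 3: three likely events.}
Imagine that the audit coins are tossed in all $T$ rounds, even after the loop has
ended. Consider the following events.
\begin{enumerate}
\item[(a)] At least $3K/4$ coins call for an audit.
\item[(b)] $\sum_{t\text{ audit}}\Gamma_t\le8/n$.
\item[(c)] Every index has total weight at most $8$ in the final model.
\end{enumerate}
By Chebyshev's inequality, (a) fails with probability at most $16/K\le1/8$. By
\eqref{eq:total} and Markov's inequality, (b) fails with probability at most $1/4$.

For (c), fix $i$. Its weight grows in round $t$ only if the round is an audit or
$I_t=i$, and then by at most $s_{t,i}\le2/K$. The conditional mean of this increase
is at most $s_{t,i}(p_t(i)+1/n)\le3/T$. Let $X_t\in[0,1]$ be $K/2$ times the
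increase. Since $2^x\le1+x$ on $[0,1]$, we get
$\E\,2^{\sum_tX_t}\le e^{3K/2}$. The weight of $i$ therefore exceeds $8$ with
probability at most $2^{-4K}e^{3K/2}\le e^{-K}\le1/(8n)$.

So all three events hold with probability at least $1/2$, and we assume them from
now on. If $m$ reaches $1$, the attempt succeeds by (c). Suppose it does not.

\paragraph{Step 4: many audits are accepted.}
If $\Delta=2M/T$, no audit is rejected, because each push stays within
$s_{t,i}M/n\le2M/T$ of $v_t$. Otherwise $\Delta^2=32/K$. By Lemma~\ref{lem:mid},
each rejection then raises $m$ by more than $4/K$, so there are fewer than $K/4$
rejections. In both cases, (a) shows that the set $A$ of accepted audits has
$|A|\ge K/2$.

\paragraph{Step 5: the value of the cluster.}
Let $t\in A$. Evaluating the model of line~\ref{ln:h0} at its minimizer gives
$h_0(v_t)\le T\gamma_{t,0}$. Lemma~\ref{lem:push} gives
$h_i(y_{t,i})\le Tp_t(i)\gamma_{t,i}$. By Jensen's inequality and (b),
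\[
\sum_{i=0}^nh_i(y_i)\le\frac T{|A|}\sum_{t\in A}\Gamma_t
\le\frac{2T}K\cdot\frac8n=16.
\]

\paragraph{Step 6: the radius of the cluster.}
For $t\in A$, let $\Delta_{t,i}:=\|y_{t,i}-v_t\|$. Acceptance implies
$\Delta_{t,i}\le\Delta$. By Lemma~\ref{lem:push}, $\pi_t\le2p_t$ and (b),
\[
\sum_{t\in A}\sum_{i=1}^n\pi_t(i)\Delta_{t,i}
\le\frac4\rho\sum_{t\in A}\Gamma_t\le\frac{32}{n\rho}.
\]
The sum $\sum_i2^{S(i)/\Delta}$ starts at $n$. Using $2^x\le1+x$ again, an accepted
audit multiplies it by at most $1+\sum_i\pi_t(i)\Delta_{t,i}/\Delta$. Taking
logarithms, the final scores satisfy $S(i)\ln2\le\Delta\ln n+32/(n\rho)$ for every
$i$. Since $2/\ln2\le3$, the choice \eqref{eq:params} gives
\[
\|y_i-y_0\|\le\frac{S(i)}{|A|}
\le\frac{3\Delta\ln n}K+\frac{96}{T\rho}\le\frac\rho4+\frac\rho4.
\]
The averages thus form a cluster, and the attempt succeeds.\qed

\section{Proofs for the General Setting}\label{app:general}

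When $T$ is sufficient, we put $R=2^{13}\rho$ and fix $u\in\W$ with
$L_R(u)\le L_*+\eps_0$. Lemma~\ref{lem:resid} shows that for every $H\ge\eps_0$,
\begin{equation}\label{eq:4H}
L_*-\Lo\le H\quad\Longrightarrow\quad e_0(u)+\sum_{i=1}^ne_i^{[R]}(u)\le4H.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:stage1}}

Initially $H\le G$, which bounds the number of calls. Now let $T$ be sufficient. The
inequality $L_*-\Lo\le H$ holds initially. We show that the $2^{10}$ calls at level
$H$ improve it to $L_*-\Lo\le H/2$.

\paragraph{Certificates.}
Apply \eqref{eq:cert} with $\lambda=2^{13}$. By \eqref{eq:4H}, its right-hand side is
at most $256$, and so $\beta\le1/32$. Let $b_i'$ be the updated functions. On $\W$,
\[
\frac1n\sum_{i=1}^nb_i'-\Lo=\frac H{64}\Big(h_0+\sum_j\tau_ja_j\Big)
\ge\frac H{64}\Big(\frac1{16}-\beta\Big)\ge2^{-11}H.
\]
Each certificate thus raises $\Lo$ by at least $2^{-11}H$. In particular, $\Lo$
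never decreases, and \eqref{eq:4H} applies throughout the level. If all $2^{10}$
calls return certificates, we are done.

\paragraph{Clusters.}
Suppose that some call returns a cluster, so that $\sum_{i=0}^ne_i(y_i)\le H/4$. By
the optimality of $w_*$ and the sum rule for subdifferentials, there are tangents
$b_i^*$ of $\ell_i$ at $w_*$ with $\frac1n\sum_ib_i^*\ge L_*$ on $\W$. The affine
functions $\psi_i:=(b_i^*-b_i)/n$ satisfy $\psi_i\le e_i$ on $\R^d$, and
\begin{equation}\label{eq:psi}
e_0+\sum_{i=1}^n\psi_i\ge L_*-\Lo\ge0\qquad\text{on }\W.
\end{equation}
From $\psi_i\le e_i$ we get $\psi_i(u)+R\|\nabla\psi_i\|\le e_i^{[R]}(u)$. Summing,
and using \eqref{eq:psi} at $u$ together with \eqref{eq:4H}, gives
$R\sum_i\|\nabla\psi_i\|\le4H$. Now \eqref{eq:psi} at $y_0$ yields
\[
L_*-\Lo\le e_0(y_0)+\sum_{i=1}^n\psi_i(y_i)
+\frac\rho2\sum_{i=1}^n\|\nabla\psi_i\|
\le\frac H4+\frac{2\rho H}R\le\frac H2.
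\]
Later calls can only increase $\Lo$. This completes the induction, and the stage
ends with $L_*-\Lo\le H\le\eps_0$.\qed

\subsection{Proof of Lemma~\ref{lem:stage2}}

We claim that after every update, and for any $T$,
\begin{equation}\label{eq:inv}
\max_i\|y_i-y_0\|\le\theta\rho\qquad\text{and}\qquad
\sum_{i=0}^ne_i(y_i)\le16\sigma.
\end{equation}
The new points $y_i'=(1-\theta)y_0+\theta z_i$ satisfy
$\|y_i'-y_0'\|\le\theta\rho/2$, and $\theta$ is then halved. This gives the first
part. The definition of $h_i$, and for $i=0$ the fact that $e_0$ is affine, give
\[
e_i(y_i')\le(1-\theta)e_i(y_i)+\theta\sigma h_i(z_i).
\]
Summing gives the second part by induction. The first update needs no hypothesis,
because there $\theta=1$.

For $i\in[n]$, the function $e_i$ is $2G/n$-Lipschitz on $\W$. So \eqref{eq:inv}
implies
\[
L(y_0)-\Lo\le16\sigma+2G\theta\rho\le0.51\eps+2G\theta\rho.
\]
Since $\rho\le2$ by \eqref{eq:params}, the stage ends within $O(\log(2+G/\eps))$
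calls.

Now let $T$ be sufficient. The first part of \eqref{eq:inv} holds before every
call, including the first. Hence
$\delta_i:=\frac{1-\theta}\theta(y_0-y_i)$ has norm at most $\rho$, and
\[
(1-\theta)y_0+\theta z=(1-\theta)y_i+\theta(z+\delta_i).
\]
Convexity and $e_i\ge0$ give $h_i(z)\le e_i(z+\delta_i)/\sigma$ for all $z\in\R^d$.
Therefore $h_i^{[\rho]}(u)\le e_i^{[2\rho]}(u)/\sigma$. By Lemma~\ref{lem:stage1},
we may use \eqref{eq:4H} with $H=\eps_0$, and we obtain
\[
h_0(u)+\sum_{i=1}^nh_i^{[\rho]}(u)\le\frac{4\eps_0}\sigma=\frac4{65}<\frac1{16}.
\]
By \eqref{eq:cert} with $\lambda=1$, no certificate exists.\qed

\section{Proofs for the Lower Bounds}\label{app:lower}

Rescale so that $\W$ is the unit ball. Then $D=2$ and $r\le1/5$. We construct random
instances on which every deterministic algorithm fails with probability at least
$2/3$. Averaging over the algorithm's randomness then gives the claims. Each loss
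will be a maximum of affine functions, and the oracle returns the gradient of the
first maximizer.

The instances are built from a uniformly random orthonormal system of $N$ vectors
in $\R^d$. We analyze them through an \emph{idealized oracle}, in the manner of
\citet{ws}. On each query, this oracle may \emph{expose} a vector. The choice depends
only on the indices queried so far and on auxiliary randomness independent of the
vectors. The oracle then answers using only that randomness and the exposed vectors.

\begin{lemma}\label{lem:hide}
Fix $\eta>0$ and a query budget $Q$, and let $d\ge N+12N(Q+1)/\eta^2$. With
probability at least $11/12$ in the idealized run, every query point and the output
$w$ satisfy $|\ip\xi w|<\eta$ for all vectors $\xi$ that were unexposed when $w$ was
chosen.
\end{lemma}
\begin{proof}
Condition on the auxiliary randomness and on the vectors exposed so far. This
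determines the next point $w$. By induction over the queries, the unexposed vectors
form a uniformly random orthonormal system in the orthogonal complement of the
exposed ones. Each therefore has $\E\ip\xi w^2\le1/(d-N)$. Markov's inequality and a
union bound finish the proof.
\end{proof}

In each construction below, the idealized answers equal the true answers on the
event of Lemma~\ref{lem:hide}. By induction, the two runs then coincide.

\subsection{Proof of Theorem~\ref{thm:lower}}

It suffices to prove a lower bound for each of the three terms of \eqref{eq:rate}.

\paragraph{Step 1: the term $n$.}
Let $\ell_i(w)=-G\ip{\xi_i}w$. Then $\omega\equiv0$ and $L_*=-G/\sqrt n$. A query to
$\ell_i$ exposes $\xi_i$. Take $\eta=1/(4\sqrt n)$. After at most $n/4$ queries, on
the event of Lemma~\ref{lem:hide}, we have
$\sum_i\ip{\xi_i}{\hat w}<\sqrt n/2+\sqrt n/4$. Hence
$L(\hat w)-L_*>G/(4\sqrt n)\ge\eps$.

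\paragraph{Step 2: the term $D^2/r^2$.}
Let $k=\lfloor1/(25r^2)\rfloor\ge1$, and let every loss equal
\[
G\max\Big\{0,\ \max_{j\in[k]}\big((4-j/k)r-\ip{\xi_j}w\big)\Big\}.
\]
This function vanishes within distance $r$ of $w_*=5r\sum_j\xi_j\in\W$, so
$L_*=\omega(r)=0$. The $t$th query exposes $\xi_t$ and is answered using only the
pieces $j\le t$. Take $\eta=r/(2k)$. On the event of Lemma~\ref{lem:hide}, piece $t$
strictly exceeds all later pieces at the $t$th query point, so the answers are
correct. After fewer than $k$ queries, $\xi_k$ is unexposed, and
$L(\hat w)>G(3r-\eta)>\eps$.

\paragraph{Step 3: hidden chains.}
Put $\zeta=8n\eps/G$. Suppose that the positive integers $q$ and $k$ satisfy
\begin{equation}\label{eq:cond}
2kq\le n,\qquad36qk^3r^2\le1,\qquad q\ge\zeta^2k.
\end{equation}
We show that $nk/256$ queries do not suffice.

Form $q$ disjoint groups of $n'=\lfloor n/q\rfloor\ge2k$ indices each. For each group
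$g$, draw an independent uniform injection $\iota_g$ from $[k]$ into the group. Use
vectors $\xi_{g,j}$ for $g\in[q]$ and $j\in[k]$. Write $x_{g,j}=\ip{\xi_{g,j}}w$, and
let $x_{g,0}$ be the constant $\alpha:=1/\sqrt{qk}$. By \eqref{eq:cond},
$\alpha\ge6kr$. Define
\[
\chi_{g,j}(w):=\tfrac12(x_{g,j-1}-x_{g,j})-r,\qquad
\ell_{\iota_g(j)}:=G\,[\chi_{g,j}]_+,
\]
and let all other losses be zero. Each $\chi_{g,j}$ is $1$-Lipschitz and equals $-r$
at $w_*=\alpha\sum_{g,j}\xi_{g,j}\in\W$. Hence $L_*=\omega(r)=0$.

The idealized oracle exposes each chain in order. Suppose that the first $j-1$
vectors of chain $g$ are exposed. A query to $\iota_g(j)$ then exposes $\xi_{g,j}$.
A query to $\iota_g(l)$ with $l>j$ is answered by zero, and all other queries are
answered truthfully. Take $\eta=r$. On the event of Lemma~\ref{lem:hide}, we have
$\chi_{g,l}<0$ at the query point for every $l>j$, so the answers are correct.

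Call the link $(g,j)$ \emph{cheap} if $\xi_{g,j}$ is exposed within the first
$n'/32$ queries to group $g$ that follow the exposure of $\xi_{g,j-1}$. For $j=1$,
count from the start. Condition on all vectors, on the other injections, and on
$\iota_g(1),\dots,\iota_g(j-1)$. Until $\xi_{g,j}$ is exposed, all remaining indices
of the group receive the answer zero. The indices tried for this link therefore
follow a fixed list until one of them succeeds. Meanwhile, $\iota_g(j)$ is uniform
over at least $n'/2$ indices. So the link is cheap with probability at most $1/16$.

By Markov's inequality, fewer than $qk/4$ links are cheap with probability at least
$3/4$. In that case, fully exposing $q/2$ chains takes more than
$\frac{qk}4\cdot\frac{n'}{32}\ge\frac{nk}{256}$ queries. Thus, with probability at
least $3/4-1/12=2/3$, an algorithm with at most $nk/256$ queries outputs a point at
which more than $q/2$ chains have $|x_{g,k}|<\eta$. For each such chain,
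\[
\sum_{j=1}^k\chi_{g,j}(\hat w)=\frac{\alpha-x_{g,k}}2-kr
>\frac\alpha2-\frac{3kr}2\ge\frac\alpha4.
\]
By the last condition in \eqref{eq:cond},
$L(\hat w)>\frac{Gq\alpha}{8n}=\frac G{8n}\sqrt{q/k}\ge\eps$.

\paragraph{Step 4: choosing the chains.}
Set
\[
k=\Big\lfloor\tfrac16\min\big\{r^{-2/3},(\zeta r)^{-1/2}\big\}\Big\rfloor,
\qquad q=\lceil\zeta^2k\rceil.
\]
The last term of \eqref{eq:rate} is $O(n(k+1))$. If $k=0$, Step~1 covers it. If
$2k>n$, then $nk\le2k^2\le r^{-2}$, and Step~2 covers it. So assume $1\le k\le n/2$.
If $q=1$, then \eqref{eq:cond} is immediate. If $q\ge2$, then $q\le2\zeta^2k$, and
using $r\ge\eps/G$ we get
\[
36qk^3r^2\le72\zeta^2k^4r^2\le1,\qquad
2kq\le4\zeta^2k^2\le\frac\zeta{9r}=\frac{8n\eps}{9Gr}\le n.
\]
Step~3 now gives a lower bound of $nk/256$, as required.\qed

\subsection{Proof of Proposition~\ref{prop:G}}

Use the construction of Step~3 with a single chain, and with
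\[
k=\Big\lfloor\min\Big\{\frac n2,\frac1{16r^2}\Big\}\Big\rfloor,\qquad
\alpha=4r,\qquad\eta=\frac{2^{-k}\alpha}7.
\]
Replace the links by
\[
\chi_j=\tfrac12x_{j-1}-x_j-2\eta,\qquad
\ell_{\iota(j)}=\frac{n\eps}\eta\,[\chi_j]_+.
\]
Each $\chi_j$ is $2$-Lipschitz and is at most $-2r$ at
$w_*=\alpha\sum_j\xi_j\in\W$. Hence $L_*=\omega(r)=0$. Also, $\chi_j<0$ whenever
$|x_{j-1}|,|x_j|<\eta$. The search argument of Step~3 uses only this property and
$2k\le n$. After at most $nk/256$ queries, the output therefore has $|x_k|<\eta$
with probability at least $2/3$.

On the other hand, $L(\hat w)\le\eps$ forces $\chi_j\le\eta$ for every $j$, that is,
$x_j\ge x_{j-1}/2-3\eta$. Iterating gives $x_k\ge2^{-k}\alpha-6\eta=\eta$. So the
output fails with probability at least $2/3$.\qed

\end{document}
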